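# Limits of Low-Complexity Two-Level Priority Coding under Arbitrary Blockage Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel diversity coding (MDC) protects data streams of different priorities against path blockages. With two priority levels and three paths, short and simple codes attain capacity. This paper shows that, for worst-case groups of blockage patterns over $\mathsf E$ paths, low-complexity codes cannot improve on time sharing between two erasure codes. Specifically, for every $\varepsilon>0$ and all large $\mathsf E$, there exist groups for which a linear code attains a fraction $1-\varepsilon$ of both single-stream capacities at once, while no encoder circuit of size $2^{\alpha(\log \mathsf E/\log\log \mathsf E)^2}$, linear or not, outperforms time sharing. Here $\alpha>0$ depends only on $\varepsilon$. Encoders of size polynomial in $\mathsf E$ therefore lose a worst-case factor that tends to two, the largest possible value. For a second family of groups, the capacity region is shown to equal the cut-set region. At its corner point, such encoders lose a factor $\Omega(\mathsf E/\log \mathsf E)$ in the high-priority rate if the low-priority rate is held fixed. Both losses also apply to linear codes with polynomially many symbols per packet, over any finite field. The groups are obtained by a counting argument.

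## I. Introduction

Delay-sensitive traffic cannot wait for a blocked link to recover. A source with several edge-disjoint paths to its destination can instead add redundancy in advance. Multilevel diversity coding (MDC) does this for streams of unequal importance: the paths that survive determine which streams are decoded.

There are exponentially many blockage patterns. To keep the design manageable, Dogan, Kadiyala, Shah, Cardone and Fragouli [1] place selected patterns into two groups and disregard the others. Patterns in the first group must deliver the high-priority stream, and patterns in the second must deliver both streams. For three paths they characterize the capacity region and attain it with simple codes, in most cases by superposition. Their aim is a scheme whose complexity stays low as the number of paths $\mathsf E$ grows, and they leave general groups over more paths as future work.

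In this paper, we ask how much of the capacity region a low-complexity code can guarantee for arbitrary groups. Time sharing between two erasure codes always delivers half of any achievable rate pair. We prove that encoders of size polynomial in $\mathsf E$ cannot guarantee a larger constant fraction, even when the decoders are unrestricted.

We make three contributions.

- We show that there exist groups for which a linear code gains a factor arbitrarily close to two over time sharing, while any gain at all requires a superpolynomial encoder (Theorem 1).
- We determine the capacity region of a second family of groups. For some of its members, encoders of size $s$ lose a factor of at least $\mathsf E/(17\log s)$ in the high-priority rate at a fixed low-priority rate. This holds for $2^8\le s<2^{\mathsf E/17}$ (Theorem 2).
- To prove the first result, we construct families of subspaces whose joint dimension can be made large or small, independently, on superpolynomially many prescribed subfamilies. The ratio between the two values can be any constant (Proposition 4).

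Complexity is measured against the number of paths. Our groups contain many patterns and are selected by counting. We do not claim that they arise from thresholding the probabilities of independent blockages.

### A. Related Work

Superposition coding is optimal for symmetric MDC [3], but not for asymmetric MDC [4], [5]. With two levels, it is optimal when every pattern is assigned to a group [2], and under a sufficient condition given in [1]. The two-level problem is equivalent to multicasting two nested messages over a combination network [1]. For that problem, linear codes attain capacity when at most three receivers demand only the common message [6]. These works concern which rates are achievable. We are not aware of an earlier superpolynomial lower bound on the encoder size needed to approach them.

In more general networks, linear codes can be inferior to nonlinear ones [7], [8], and scalar codes can need larger alphabets than vector codes [9]. Our separation is of a different kind, since the good code is linear and the lower bound covers nonlinear encoders. The closest result in spirit is that of Lehman and Lehman [10]. They give networks with many messages that need exponentially long packets at exact capacity, but the requirement disappears when the link capacities are increased slightly. Theorem 1 uses two messages, and its requirement persists until the rates are nearly halved.

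Our proofs draw on several earlier ideas. Proposition 4 is an analogue of a theorem of Balcan and Harvey [11]. Their theorem has stronger parameters, but it produces abstract matroids, which do not by themselves yield codes. Our proof bounds a rank by splitting monomials according to degree, in the spirit of [12], and its use of a box with directions from a code resembles [13]. The code in Theorem 2 adapts the amortization technique of Potechin [14], which also appears in secret sharing [15]. We express it as a commutator, as in [16], along a group-labelled cycle [17]. The converse combines circuit counting [18] with the zero-pattern arguments of [19], [20].

### B. Paper Organization

Section II reviews the model, and Section III defines low-complexity codes. Section IV reduces the problem to the construction of families of subspaces. Section V states and proves the two theorems, and Section VI lists open questions. The technical proofs are in the appendices.

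## II. System Model and Background

**Notation.** We write $[a:b]=\{a,\dots,b\}$. Logarithms are in base two, except for $\ln$. For a set of paths $S$, $X_S$ is the tuple of packets sent on $S$. If each path $e$ has a matrix $A_e$, then $A_S$ is obtained by stacking the matrices with $e\in S$.

**Network and Groups.** We use the model of [1]. A source reaches a destination through $\mathsf E$ edge-disjoint paths of capacity $\mathsf C$. Each path delivers its packet intact or is blocked. We identify a blockage pattern with its set of unblocked paths.

An *instance* consists of two nonempty groups of patterns $\mathcal G_1$ and $\mathcal G_2$. Let $\kappa_i$ be the smallest size of a pattern in $\mathcal G_i$. All our instances satisfy the two assumptions of [1]:

**A1:** $\kappa_1\le\kappa_2$.

**A2:** No pattern of $\mathcal G_2$ is contained in a pattern of $\mathcal G_1$.

**Codes.** The messages $U_1$ (high priority) and $U_2$ (low priority) are independent and uniform. An encoder maps them to one packet $X_e$ per path, taken from a common finite alphabet $\mathcal X$. With $N=\log|\mathcal X|>0$, the rates are $R_i=\mathsf C\,H(U_i)/N$. A *code* is an encoder for which $X_S$ determines $U_1$ for all $S\in\mathcal G_1$, and $X_T$ determines $(U_1,U_2)$ for all $T\in\mathcal G_2$.

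The capacity region is the closure of the set of rate pairs of codes. It lies within the cut-set region
$$R_1\le\kappa_1\mathsf C,\qquad R_1+R_2\le\kappa_2\mathsf C. \tag{1}$$

**Superposition and Time Sharing.** Superposition coding encodes the two messages separately and divides each path between them. Its simplest form is time sharing between an $(\mathsf E,\kappa_1)$ erasure code for $U_1$ and an $(\mathsf E,\kappa_2)$ erasure code for $U_2$. This achieves the triangle
$$\frac{R_1}{\kappa_1}+\frac{R_2}{\kappa_2}\le \mathsf C. \tag{2}$$

*Example 1.* Let $\mathsf E=3$, $\mathcal G_1=\{\{1\}\}$ and $\mathcal G_2=\{\{1,2,3\}\}$. Sending $U_1$ on the first path and $U_2$ on the other two achieves $(\mathsf C,2\mathsf C)$. The left side of (2) is then $5\mathsf C/3$, so here a trivial code gains a factor $5/3$ over time sharing. ∎

## III. Problem Formulation

We wish to know whether gains such as that of Example 1 can always be collected cheaply. We consider two measures of cost.

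**Definition 1 (Simple Code).** An encoder, or a code, is *$s$-simple* if at least one of the following holds.

1. The messages and packets are bit strings, and the encoder is a Boolean circuit of fan-in two with at most $s$ inputs, gates and outputs in total. Some inputs may be independent uniform random bits.
2. The encoder is a linear map over some finite field, with $n$ field symbols per packet, and $(\mathsf En)^2\le s$.

The definition places no limit on the decoders, on the time spent designing the code, or on the field size in the second case.

**Remark 1.** Reed–Solomon codes attain the corner points of (2), and they are $\mathrm{poly}(\mathsf E)$-simple in both senses. Our converses are linear inequalities in $(R_1,R_2)$. They therefore also hold for arbitrarily long transmissions that time-share among $s$-simple codes.

The next proposition limits what any lower bound can show.

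**Proposition 1.** *If $(R_1,R_2)$ lies in the capacity region, then time sharing achieves both $(R_1/2,R_2/2)$ and $(R_1/\mathsf E,R_2)$.*

*Proof.* By (1), $R_i/\kappa_i\le\mathsf C$ for $i=1,2$, so the first pair satisfies (2). Since $\kappa_2\le\mathsf E\kappa_1$, we also have $R_1/(\mathsf E\kappa_1)+R_2/\kappa_2\le(R_1+R_2)/\kappa_2\le\mathsf C$. ∎

## IV. Reduction to Families of Subspaces

We first record that rank conditions on the low-priority part of an encoder suffice to build a code. The argument is the usual generic choice of coefficients, with the decoding criterion of [6, Lemma 1].

**Proposition 2.** *Let $K_1,K_2,n$ be positive integers with $K_1+K_2\le\kappa_2n$. Suppose that each path $e$ has an $n\times w$ matrix $A_e$ over a finite field, and that*
$$\operatorname{rank}A_S\le n|S|-K_1\ \ (S\in\mathcal G_1),\qquad \operatorname{rank}A_T\ge K_2\ \ (T\in\mathcal G_2).$$
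*Then a linear code over a finite extension field, with $n$ symbols per packet, achieves $(K_1\mathsf C/n,\,K_2\mathsf C/n)$.*

*Proof.* Send $X_e=A_eGU_2+B_eU_1$, where $G$ is $w\times K_2$ and $B_e$ is $n\times K_1$. We require
$$\operatorname{rank}[A_S\mid B_S]=\operatorname{rank}A_S+K_1,\qquad \operatorname{rank}[A_TG\mid B_T]=K_1+K_2$$
for all $S\in\mathcal G_1$ and $T\in\mathcal G_2$. Under the first condition, $X_S$ modulo the column space of $A_S$ determines $U_1$. Under the second, $X_T$ determines both messages.

By the hypotheses, each requirement can be met on its own. Each is therefore implied by the nonvanishing of a minor that is a nonzero polynomial in the entries of $G$ and the $B_e$. The product of these polynomials is nonzero at some point of a large enough extension field. ∎

We next describe the instances that we use.

**Definition 2 (Template).** A *template* consists of a finite set $\Omega$, an index set $\Lambda$ of size $M$, and subsets $S(x)\subseteq\Omega$, $x\in\Lambda$, all of the same size $L\ge1$.

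Given a template, an integer $t$, and a nonempty proper subset $\mathcal F\subset\Lambda$, we build an instance $\mathcal I(\mathcal F)$ as follows.

1. The paths form $t$ disjoint copies of $\Omega$, called clusters. We write $S_c(x)$ for the copy of $S(x)$ in cluster $c$.
2. $\mathcal G_1$ consists of the sets $S_c(x)$ with $c\in[1:t]$ and $x\in\mathcal F$.
3. $\mathcal G_2$ consists of the unions $S_1(x^{(1)})\cup\dots\cup S_t(x^{(t)})$ with all $x^{(c)}\in\Lambda\setminus\mathcal F$.

We use $\mathcal I(\mathcal F)$ with $t\ge2$. It has $\kappa_1=L$ and $\kappa_2=tL$.

For $t\ge1$, the variant $\mathcal I^+(\mathcal F)$ has one more path $p_0$. The pattern $\{p_0\}$ is added to $\mathcal G_1$, and $p_0$ is added to every pattern of $\mathcal G_2$. It has $\kappa_1=1$ and $\kappa_2=tL+1$.

In both cases every pattern of $\mathcal G_2$ is larger than every pattern of $\mathcal G_1$, so A1 and A2 hold. To reach a prescribed $\mathsf E$, we add paths that are blocked in all patterns.

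For most $\mathcal F$, a simple encoder cannot separate $\mathcal F$ from its complement by entropy.

**Lemma 1.** *Fix a template with $M\ge2^{12}$ and its $t$ clusters among $\mathsf E$ paths, and let $s\le M/(16\log M)$. All but at most $2^{M/2}$ of the subsets $\mathcal F\subseteq\Lambda$ are nonempty, proper, and such that*
$$\min_{x\notin\mathcal F}H(X_{S_c(x)}\mid U_1)\le\max_{x\in\mathcal F}H(X_{S_c(x)}\mid U_1) \tag{3}$$
*for every $s$-simple encoder and every $c\in[1:t]$.*

The proof is in Appendix A. We call these subsets *$s$-hard*.

**Proposition 3.** *Let $\mathcal F$ be $s$-hard.*

1. *Every $s$-simple code for $\mathcal I(\mathcal F)$ satisfies $tR_1+R_2\le\kappa_2\mathsf C$, which is (2).*
2. *Every $s$-simple code for $\mathcal I^+(\mathcal F)$ satisfies $(t+1)R_1+R_2\le\kappa_2\mathsf C$.*

*Proof.* For $S\in\mathcal G_1$, decodability gives $I(U_1;X_S)=H(U_1)$. Hence
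$$H(X_S\mid U_1)=H(X_S)-H(U_1)\le |S|N-H(U_1). \tag{4}$$
By (3) and (4), each cluster $c$ has an index $x^{(c)}\notin\mathcal F$ with $H(X_{S_c(x^{(c)})}\mid U_1)\le LN-H(U_1)$. Let $T\in\mathcal G_2$ be the pattern given by these indices. For $\mathcal I(\mathcal F)$,
$$H(U_2)\overset{\rm(a)}{\le}H(X_T\mid U_1)\overset{\rm(b)}{\le}\sum_{c=1}^tH(X_{S_c(x^{(c)})}\mid U_1)\overset{\rm(c)}{\le}tLN-tH(U_1).$$
Here (a) holds because $X_T$ determines $U_2$, which is independent of $U_1$; (b) is subadditivity; and (c) follows from the choice of the indices.

For $\mathcal I^+(\mathcal F)$, the sum has the extra term $H(X_{p_0}\mid U_1)$, which is at most $N-H(U_1)$ by (4). Multiplying by $\mathsf C/N$ gives both claims. ∎

**Remark 2.** The converse tolerates errors. Suppose that every decoder errs with probability at most $\eta\le1/2$, and let $h$ be the binary entropy function. By Fano's inequality, the proof goes through with each $H(U_i)$ replaced by $(1-\eta)H(U_i)-h(\eta)$.

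It remains to find templates with $M$ much larger than $|\Omega|$ on which an unrestricted code performs well for every $\mathcal F$.

## V. Rates of Simple Codes for $\mathsf E$ Paths

We begin with our main construction, which is proved in Appendix B.

**Proposition 4.** *Let $0<\varepsilon<1$, let $k\ge2$ be an integer, and put $\tau=\lceil21\sqrt k\,\ln(2/\varepsilon)\rceil$. There are a template with*
$$M\ge2^{k/6},\qquad|\Omega|\le2(2k+2)^\tau,$$
*and a positive integer $n\le(k+1)^{k\tau}$ with the following property. For every proper subset $\mathcal F\subset\Lambda$, there are $n$-dimensional subspaces $V_e$, $e\in\Omega$, of a vector space over $\mathbb F_2$ such that*
$$\dim\sum_{e\in S(x)}V_e=Ln\ \ (x\notin\mathcal F),\qquad \dim\sum_{e\in S(x)}V_e\le\varepsilon Ln\ \ (x\in\mathcal F). \tag{5}$$

The proof has two stages. First, $2k+1$ spaces of polynomials separate $\mathcal F$ from its complement by a relative gap of order $1/\sqrt k$. A tensor power then amplifies the gap. A gap of order $1/k$ would not suffice, because amplifying it would create more paths than there are indices. The square root keeps $|\Omega|$ at $2^{O(\sqrt k\log k)}$ for fixed $\varepsilon$.

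We can now show that the factor two in Proposition 1 is optimal for simple codes.

**Theorem 1.** *For every $0<\varepsilon<1$ there is an $\alpha>0$ such that, for all sufficiently large $\mathsf E$, some instance on $\mathsf E$ paths has both of the following properties.*

1. *A linear code achieves $R_1\ge(1-\varepsilon)\kappa_1\mathsf C$ and $R_2\ge(1-\varepsilon)\kappa_2\mathsf C$ simultaneously.*
2. *For $s=2^{\alpha(\log\mathsf E/\log\log\mathsf E)^2}$, every $s$-simple code satisfies*
$$\frac{R_1}{\kappa_1}+\frac{R_2}{\kappa_2}\le\mathsf C .$$

*Proof.* Let $t=\lceil1/\varepsilon\rceil\ge2$ and $k=\lfloor\beta(\log\mathsf E/\log\log\mathsf E)^2\rfloor$, where $0<\beta\le1$. Take the template of Proposition 4. We have
$$\log\big(2t(2k+2)^\tau\big)=O(\sqrt k\log k)=O(\sqrt\beta\,\log\mathsf E),$$
with constants that depend only on $\varepsilon$. We fix $\beta$ so small that $2t(2k+2)^\tau\le\mathsf E$ for large $\mathsf E$. The $t$ clusters then fit among the $\mathsf E$ paths.

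Set $\alpha=\beta/8$. For large $\mathsf E$, we have $M\ge2^{12}$ and $M/(16\log M)\ge2^{k/7}\ge s$. Lemma 1 thus provides an $s$-hard set $\mathcal F$. We verify the two properties for $\mathcal I(\mathcal F)$.

1. Take the direct sum of $t$ copies of the vector space in Proposition 4, one for each cluster. For a path $e$ in cluster $c$, let the rows of $A_e$ be a basis of $V_e$ in the $c$-th copy. Let $A_e=0$ on the remaining paths. Put
$$K_1=\lceil(1-\varepsilon)Ln\rceil,\qquad K_2=(t-1)Ln\ge(1-\varepsilon)tLn .$$
By (5), $\operatorname{rank}A_S\le\lfloor\varepsilon Ln\rfloor=Ln-K_1$ for $S\in\mathcal G_1$, and $\operatorname{rank}A_T=tLn$ for $T\in\mathcal G_2$. Also $K_1+K_2\le tLn=\kappa_2n$. Proposition 2 gives the code.
2. This is the first part of Proposition 3.

Theorem 1 follows. ∎

**Remark 3.** The code above uses $n\le\mathsf E^k\le2^{(\log\mathsf E)^3}$ symbols per packet. On these instances, a quasi-polynomial number of symbols is thus both necessary and sufficient for a linear code to beat time sharing.

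We now turn to the second guarantee of Proposition 1, in which $R_2$ is held fixed. Here we obtain the exact capacity region, and the lower bound extends to encoders of exponential size.

**Theorem 2.** *Let $2^8\le s<2^{\mathsf E/17}$. There are an instance on $\mathsf E$ paths with $\kappa_1=1$, and an integer $\sigma\ge\max\{2,\mathsf E/(17\log s)\}$, with the following properties.*

1. *The capacity region is*
$$R_1\le\mathsf C,\qquad R_1+R_2\le\kappa_2\mathsf C, \tag{6}$$
*and a linear code over $\mathbb F_4$ attains its corner point $(\mathsf C,(\kappa_2-1)\mathsf C)$.*
2. *Every $s$-simple code satisfies*
$$R_1\le\mathsf C,\qquad \sigma R_1+R_2\le\kappa_2\mathsf C. \tag{7}$$
3. *Superposition coding achieves the region (7).*

*Proof.* Let $m=\lceil2\log s\rceil$, so that $16\le m\le\frac{17}{8}\log s$. Let $\Lambda=\{0,1\}^m$, $L=4m$ and $\Omega=[1:L]\times\{0,1\}$. Extend each $x\in\Lambda$ periodically by $x_{j+m}=x_j$, and put
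$$S(x)=\{(j,x_j):j\in[1:L]\}. \tag{8}$$

Let $t=\lfloor(\mathsf E-1)/(8m)\rfloor$ and $\sigma=t+1$. Then $\sigma\ge\mathsf E/(8m)\ge\mathsf E/(17\log s)>1$, so $t\ge1$. Moreover,
$$\frac{M}{16\log M}=\frac{2^m}{16m}\ge\frac{s^2}{32\log s}\ge s .$$
Lemma 1 provides an $s$-hard set $\mathcal F$. We verify the three properties for $\mathcal I^+(\mathcal F)$.

1. The outer bound is (1). Erasure codes attain $(\mathsf C,0)$ and $(0,\kappa_2\mathsf C)$, and Appendix C attains the remaining corner point. Time sharing among these codes gives (6).
2. This follows from (1) and the second part of Proposition 3.
3. Send $U_1$ uncoded on $p_0$, using rate $R_1$. On the other paths, send it with an $(\mathsf E-1,L)$ erasure code, using rate $R_1/L$ per path. Every pattern in $\mathcal G_1\cup\mathcal G_2$ recovers $U_1$. Each pattern in $\mathcal G_2$ has unused capacity
$$(\mathsf C-R_1)+tL(\mathsf C-R_1/L)=\kappa_2\mathsf C-\sigma R_1 .$$
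A maximum distance separable code spread over the unused capacity delivers $U_2$ at this rate.

Theorem 2 follows. ∎

The following examples illustrate the two theorems.

*Example 2.* Take $\varepsilon=0.05$ in Theorem 1 and let $\mathsf E$ be large. A linear code gives each stream 95% of the rate that it could have alone. No encoder of size $\mathsf E^{100}$ gives both streams more than 50%. ∎

*Example 3.* Take $s=\mathsf E^{10}$ in Theorem 2, with $\mathsf E$ large, and fix $R_2=(\kappa_2-1)\mathsf C$. Capacity allows $R_1=\mathsf C$, whereas $s$-simple codes have $R_1\le170\,\mathsf C\log\mathsf E/\mathsf E$. By Proposition 1, this loss is within a factor $O(\log\mathsf E)$ of the largest possible. It depends on $R_2$ being fixed: dividing both coordinates of the corner point by $1+1/L$ brings it into (7). ∎

*Example 4.* Take $s=2^{\mathsf E/18}$ with $\mathsf E\ge144$. The capacity region (6) has the form of Case 2 of [1, Theorem 1]. Yet every $s$-simple code satisfies $2R_1+R_2\le\kappa_2\mathsf C$, which has the form of Case 3. Attaining capacity can therefore require an encoder of exponential size. ∎

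## VI. Conclusions and Future Work

Restricting MDC to two priority levels does not by itself keep the encoding complexity low. For arbitrary groups, the largest fraction of the capacity region that encoders of size polynomial in $\mathsf E$ can guarantee tends to one half, and time sharing already provides this fraction. At a fixed low-priority rate, their worst-case loss in the high-priority rate is linear in $\mathsf E$, up to a logarithmic factor. A low-complexity, capacity-achieving extension of [1] must therefore restrict the structure of the groups.

Three questions remain open. The first is whether the bound in Theorem 1 can be raised to $2^{\mathsf E^{\Omega(1)}}$. The second is to find explicit hard groups. The third is to identify the widest natural classes of groups for which simple codes approach capacity.

## Appendix A: Proof of Lemma 1

We may assume that $s=M/(16\log M)$, so $s>21$. A *threshold set* is a nonempty proper subset of $\Lambda$ of the form
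$$\{x\in\Lambda:H(X_{S_c(x)}\mid U_1)\le\theta\}$$
for some $s$-simple encoder, cluster $c$ and real $\theta$. If a nonempty proper $\mathcal F$ violates (3), then it is a threshold set, with $\theta$ equal to the right side of (3). We count the threshold sets for each case of Definition 1.

**Circuits.** An encoder is specified by its wiring and five integers: the numbers of inputs of each of the three kinds, of gates, and of outputs. Each gate or output has at most $16s^2$ choices. The number of encoders is therefore at most
$$(s+1)^5(16s^2)^s\le2^{4s\log s}\le2^{M/4}.$$
A circuit has at least $\mathsf E$ outputs, so $t\le\mathsf E\le s\le M$ whenever one exists. Each encoder and cluster give at most $M$ threshold sets. Circuits thus contribute at most $M^22^{M/4}$ sets.

**Linear Encoders.** Write $X_e=A_eU_2+B_eU_1$ over a field $\mathbb F$. Then $H(X_S\mid U_1)=\operatorname{rank}(A_S)\log|\mathbb F|$. Every threshold set therefore has the form
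$$\{x:\operatorname{rank}A_{S_c(x)}<\rho\},\qquad\rho\in[1:Ln]. \tag{9}$$
Since $c\le\mathsf E$, $n\le\sqrt s/\mathsf E$ and $\rho\le\sqrt s$, there are at most $s$ triples $(c,n,\rho)$. Fix one of them.

Let $Y$ and $A'$ be matrices of indeterminates, of sizes $\rho\times Ln$ and $\mathsf En\times\rho$. Define the integer polynomials
$$g_x=\det\big(YA'_{S_c(x)}\big),\qquad x\in\Lambda .$$
Together they involve at most $2s$ variables, and each has degree $2\rho\le2s$. The absolute values of the coefficients of each sum to at most $\rho!\,(Ln)^\rho\le2^{2s}\le2^M$. Let $\mathcal J$ be the collection of all sets $\{x:g_x(z)\ne0\}$, where $z$ ranges over all points over all fields.

We claim that the complement of (9) belongs to $\mathcal J$. Let $A$ be the stack of all the $A_e$, and let $Z$ be a matrix of indeterminates with $\rho$ columns. The polynomial $\det(YA_{S_c(x)}Z)$ in $(Y,Z)$ is nonzero exactly when $\operatorname{rank}A_{S_c(x)}\ge\rho$. Over the algebraic closure of $\mathbb F$, choose values of $Y$ and $Z$ at which none of these nonzero polynomials vanishes. The point $(Y,A')=(Y,AZ)$ proves the claim.

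To bound $|\mathcal J|$, put $g_J=\prod_{x\in J}g_x$ for $J\in\mathcal J$. The $2^{|\mathcal J|}$ subset sums of these polynomials are distinct. Indeed, suppose that $\sum_J\delta_Jg_J=0$ with $\delta_J\in\{0,\pm1\}$ not all zero. Take an inclusion-minimal $J$ with $\delta_J\ne0$, and a point $z$ that realizes $J$. We have $g_{J'}(z)\ne0$ exactly when $J'\subseteq J$. Evaluating the sum at $z$ thus gives $\pm g_J(z)=0$, a contradiction.

Every $g_J$ has degree less than $M^2$, so all the subset sums are supported on one set of at most $(M^2)^{2s}=2^{M/4}$ monomials. Their coefficients have absolute value at most $2^M2^{M^2}$. Therefore
$$2^{|\mathcal J|}\le\big(2^{M^2+M+1}+1\big)^{2^{M/4}},$$
and $|\mathcal J|\le2M^22^{M/4}$.

**Total.** Including $\emptyset$ and $\Lambda$, the number of excluded subsets is at most
$$M^22^{M/4}+2sM^22^{M/4}+2\le4M^32^{M/4}\le2^{M/2},$$
where the last step uses $M\ge2^{12}$. ∎

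## Appendix B: Proof of Proposition 4

Choose $\Lambda\subseteq\{0,1\}^k$ greedily, with pairwise Hamming distance at least $k/4$. By Hoeffding's inequality, each chosen word excludes at most $2^ke^{-k/8}$ words. Hence $M\ge e^{k/8}\ge2^{k/6}$.

**Step 1: Spaces of Polynomials.** We work in $\mathbb F_2[y_1,\dots,y_k]$. Let $W$ be the space of polynomials of degree at most $k$ in each variable. Let $W_0\subset W$ consist of those of degree less than $k$ in each variable.

For $i\in[1:k]$ and $a\in\{0,1\}$, let $V_{i,a}\subset W$ consist of the products $(y_i-a)^kg$ such that

- $g$ does not involve $y_i$;
- $g$ has degree less than $k$ in each of $y_1,\dots,y_{i-1}$;
- $g$ has degree at most $k$ in each of $y_{i+1},\dots,y_k$.

Its dimension is $d_i=k^{i-1}(k+1)^{k-i}$.

Fix $x\in\Lambda$ and put $z_i=y_i-x_i$. Divide a polynomial of $W$ by $z_1^k$, then the remainder by $z_2^k$, and so on. This shows that
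$$W=V_{1,x_1}\oplus\dots\oplus V_{k,x_k}\oplus W_0, \tag{10}$$
where the sum is direct because $\sum_{i=1}^kd_i+k^k=(k+1)^k=\dim W$.

Let $\mathcal A_x=\mathbb F_2[y_1,\dots,y_k]/(z_1^k,\dots,z_k^k)$. The $k^k$ monomials in $z_1,\dots,z_k$ with all exponents below $k$ form a basis of both $\mathcal A_x$ and $W_0$. Hence the quotient map $\pi_x:W\to\mathcal A_x$ restricts to an isomorphism on $W_0$. By (10), its kernel is $\bigoplus_{i=1}^kV_{i,x_i}$.

Only one subspace depends on $\mathcal F$. Define
$$P=\sum_{x'\in\Lambda\setminus\mathcal F}\ \prod_{i=1}^k(1+y_i+x'_i),\qquad V_{0,0}=V_{0,1}=P\cdot W_0 .$$
The polynomial $P$ has degree at most one in each variable, so $P\cdot W_0\subseteq W$. It equals $1$ on the nonempty set $\Lambda\setminus\mathcal F$, so it is nonzero, and $P\cdot W_0$ has dimension $d_0=k^k$.

Set $x_0=0$ and $W(x)=\sum_{i=0}^kV_{i,x_i}$. Since $W(x)$ contains the kernel of $\pi_x$ and $\pi_x(W(x))=P\mathcal A_x$,
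$$\dim W-\dim W(x)=k^k-\dim(P\mathcal A_x). \tag{11}$$

**Step 2: A Gap of Order $1/\sqrt k$.** The factor $1+y_i+x'_i$ equals $1+z_i$ if $x'_i=x_i$, and equals $z_i$ otherwise. There are two cases.

*Case $x\notin\mathcal F$.* Only the term $x'=x$ contributes to the constant term of $P$ in the variables $z_i$, so this constant term is $1$. The $z_i$ are nilpotent in $\mathcal A_x$, so $P$ is a unit there. By (11) and a count of dimensions,
$$W=\bigoplus_{i=0}^kV_{i,x_i}. \tag{12}$$

*Case $x\in\mathcal F$.* Every $x'\in\Lambda\setminus\mathcal F$ differs from $x$ in at least $k/4$ places. Hence every monomial of $P$ in the variables $z_i$ has total degree at least $k/4$.

Fix a real $\theta$. Multiplication by $P$ sends the basis monomials of degree at least $\theta$ into the span of those of degree at least $\theta+k/4$. Each of the other basis monomials adds at most one to the dimension of the image. Therefore
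$$k^k-\dim(P\mathcal A_x)\ge\#\{\text{basis monomials with degree in }[\theta,\theta+k/4)\}. \tag{13}$$

The degree of a uniformly random basis monomial is a sum of $k$ independent uniform variables on $[0:k-1]$. Its variance is less than $k^3/12$. By Chebyshev's inequality, it lies at distance less than $k^{3/2}/2$ from its mean with probability at least $2/3$.

This range is covered by $\lceil4\sqrt k\rceil\le5\sqrt k$ half-open intervals of length $k/4$. For some $\theta$, the right side of (13) is thus at least $2k^k/(15\sqrt k)$. Since $\dim W=(k+1)^k\le e\,k^k$ and $15e/2<21$, (11) gives
$$\dim W(x)\le\Big(1-\frac1{21\sqrt k}\Big)\dim W. \tag{14}$$

**Step 3: Amplification.** Let $D=\dim W^{\otimes\tau}=(k+1)^{k\tau}$. For $\mathbf j\in[0:k]^\tau$ and $\mathbf a\in\{0,1\}^\tau$, put
$$V_{\mathbf j,\mathbf a}=V_{j_1,a_1}\otimes\dots\otimes V_{j_\tau,a_\tau}\subseteq W^{\otimes\tau}.$$
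Its dimension $d_{\mathbf j}=d_{j_1}\cdots d_{j_\tau}$ depends on neither $\mathbf a$ nor $\mathcal F$, and $\sum_{\mathbf j}d_{\mathbf j}=D$. Writing $x_{\mathbf j}=(x_{j_1},\dots,x_{j_\tau})$, we have
$$\sum_{\mathbf j}V_{\mathbf j,x_{\mathbf j}}=W(x)^{\otimes\tau}.$$
For $x\notin\mathcal F$, this sum is direct by (12). For $x\in\mathcal F$, (14) bounds its dimension by $e^{-\tau/(21\sqrt k)}D\le\varepsilon D/2$.

**Step 4: Packets of Equal Size.** Let $n=\lceil D/(2(k+1)^\tau)\rceil$. Inside each $V_{\mathbf j,\mathbf a}$, choose $\lfloor d_{\mathbf j}/n\rfloor$ subspaces $V_{(\mathbf j,\mathbf a,r)}$ of dimension $n$ whose sum is direct. Let $\Omega$ be the set of all triples $(\mathbf j,\mathbf a,r)$ with $1\le r\le\lfloor d_{\mathbf j}/n\rfloor$, and let
$$S(x)=\{(\mathbf j,\mathbf a,r)\in\Omega:\mathbf a=x_{\mathbf j}\}.$$
This template does not depend on $\mathcal F$, and it has $L=\sum_{\mathbf j}\lfloor d_{\mathbf j}/n\rfloor$.

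Rounding discards at most $(n-1)(k+1)^\tau\le D/2$ dimensions, so $D/2\le Ln\le D$. It follows that
$$|\Omega|=2^\tau L\le2^\tau D/n\le2(2k+2)^\tau .$$
For $x\notin\mathcal F$, the subspaces $V_e$ with $e\in S(x)$ have a direct sum, of dimension $Ln$. For $x\in\mathcal F$, their sum has dimension at most $\varepsilon D/2\le\varepsilon Ln$. This proves (5). ∎

## Appendix C: Achievability of the Corner Point in Theorem 2

We consider the template (8) and any nonempty proper $\mathcal F\subset\{0,1\}^m=\mathbb F_2^m$. Let $\omega\in\mathbb F_4$ have multiplicative order three.

**Matrices.** Let $V$ be the $\mathbb F_4$-space with one basis vector $\mathbf e_z$ for each function $z:\mathbb F_2^m\to\mathbb Z_3$. Write $\mathbf 1_v$ for the indicator function of $v\in\mathbb F_2^m$. Define invertible linear maps on $V$ by
$$T_x\mathbf e_z=\mathbf e_{z(\cdot+x)},\qquad \Gamma\mathbf e_z=\mathbf e_{z+\mathbf 1_0},\qquad \Delta\mathbf e_z=\omega^{\sum_{v\notin\mathcal F}z(v)}\,\mathbf e_z .$$
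We have $T_x^2=I$, and $\Gamma_x=T_x\Gamma T_x$ sends $\mathbf e_z$ to $\mathbf e_{z+\mathbf 1_x}$. Adding $\mathbf 1_x$ to $z$ increases the exponent in $\Delta$ by one if $x\notin\mathcal F$, and leaves it unchanged otherwise. Hence
$$\Pi(x):=(\Delta T_x)(\Gamma T_x)(\Delta^{-1}T_x)(\Gamma^{-1}T_x)=\Delta\Gamma_x\Delta^{-1}\Gamma_x^{-1}=\begin{cases}I,&x\in\mathcal F,\\ \omega I,&x\notin\mathcal F.\end{cases} \tag{15}$$

The map $T_x$ is a product of $m$ commuting translations, of which the $i$-th depends only on $x_i$. Absorbing $\Gamma^{\pm1}$ and $\Delta^{\pm1}$ into adjacent factors, we obtain matrices $\Phi_{j,a}$, for $j\in[1:L]$ and $a\in\{0,1\}$, such that
$$\Pi(x)=\Phi_{L,x_L}\cdots\Phi_{1,x_1}\qquad\text{for all }x .$$

**Encoding.** Let $U_1\in V$. Let $U_2$ consist of vectors $w_{c,j}\in V$ for $c\in[1:t]$ and $j\in[1:L]$, and set $w_{c,0}=w_{c,L}$. Path $p_0$ carries $U_1$. Path $(j,a)$ of cluster $c$ carries
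$$X_{c,j,a}=\begin{cases}w_{c,j}-\Phi_{j,a}w_{c,j-1},&j<L,\\ w_{c,L}-\Phi_{L,a}w_{c,L-1}+U_1,&j=L.\end{cases}$$
Any remaining path carries zero. Each packet is one vector of $V$, so the rates are $(\mathsf C,tL\mathsf C)=(\mathsf C,(\kappa_2-1)\mathsf C)$.

**Decoding.** From the packets on $S_c(x)$, the destination can compute the telescoping sum
$$\sum_{j=1}^L\Phi_{L,x_L}\cdots\Phi_{j+1,x_{j+1}}X_{c,j,x_j}=(I-\Pi(x))\,w_{c,L}+U_1 . \tag{16}$$
If $x\in\mathcal F$, this equals $U_1$ by (15). The pattern $\{p_0\}$ receives $U_1$ directly. Thus every pattern of $\mathcal G_1$ decodes $U_1$.

A pattern of $\mathcal G_2$ obtains $U_1$ from $p_0$. In each cluster $c$, it contains $S_c(x)$ for some $x\notin\mathcal F$, so (16) reveals $(1-\omega)w_{c,L}$, and hence $w_{c,0}=w_{c,L}$. The packets with $j=1,\dots,L-1$ then give $w_{c,1},\dots,w_{c,L-1}$ in turn. Thus every pattern of $\mathcal G_2$ decodes both messages. ∎
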